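\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lopt}{L_{\max}^{\ast}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ch}{\widehat{C}}

\begin{document}

\title{An Absolute Approximation Algorithm for the Open Shop Problem with Delivery Times on Any Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum lateness in a non-preemptive open shop whose jobs are all available at time zero and have delivery times or due dates. Let $\ell$ be the total processing time of the longest job. We give a randomized algorithm, running in expected polynomial time, whose schedule always exceeds the optimum by at most $c\ell$. The constant $c$ is large, but it depends neither on the number $m$ of machines nor on the length of the schedule. An error of order $\ell$ is best possible by known hardness results, and list scheduling can have an error above $(m-2)\ell$. More generally, any job sequences chosen independently on the machines can be turned into a feasible schedule in which no operation is delayed by more than $c\ell$. If the jobs also have release dates, then no polynomial time algorithm has an error $O(\ell)$ for all $m$, unless \texttt{P=NP}.
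\end{abstract}

\section{Introduction}

\textbf{Problem description.} An open shop has $n$ jobs and $m$ machines $\M_1,\dots,\M_m$. Job $j$ has at most one operation $O_{ij}$ on machine $\M_i$, of rational length $p_{ij}$. The value $p_{ij}=0$ means that the operation does not exist, and every job has at least one operation. Operations may be performed in any order, but they cannot be interrupted, and two operations of the same job or of the same machine cannot overlap. We write $C_{ij}$ for the completion time of $O_{ij}$, and $C_j=\max_i C_{ij}$. Each job has a delivery time $q_j$. Problem $O||\Lmax$ asks for a schedule that minimizes $\Lmax=\max_j(C_j+q_j)$, and $\Lopt$ denotes the optimal value. The number of machines is part of the input. We use three parameters:
\[
P=\max_i\sum_j p_{ij},\qquad \ell=\max_j\sum_i p_{ij},\qquad \pmax=\max_{i,j}p_{ij}.
\]

Delivery times usually stand for due dates $d_j$. The lateness $C_j-d_j$ can be zero or negative, so one puts $q_j=D-d_j$ with $D=\max_jd_j$ in order to speak of performance ratios. This adds $D$ to the objective. A ratio of $1+\varepsilon$ then allows a job to be late by $\varepsilon D$ even if all due dates can be met, and this loss grows with the planning horizon. The \textit{absolute error} $\Lmax(\pi)-\Lopt$ of a schedule $\pi$ is the same in both formulations. It is the measure studied here, and the $q_j$ may have any sign.

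The standard lower bound considers each machine separately. On one machine, Jackson's order (non-increasing $q_j$) is optimal. Hence
\begin{equation}
\Lopt\ \ge\ \LB=\max_{i,j:\ p_{ij}>0}\Big(q_j+\sum_{h:\ q_h\ge q_j}p_{ih}\Big).
\end{equation}
This bound ignores the conflicts between the operations of a job. We ask whether the cost of these conflicts builds up as the shop gets more machines and a longer horizon.

\vspace{1ex}

\textbf{Related approximation results.} Problem $O||\Lmax$ is strongly \texttt{NP}-hard for $m=2$~\cite{LLR}. For non-negative delivery times, Kacem and Rapine~\cite{KR} showed that list scheduling has ratio $2$, and gave a polynomial time approximation scheme (PTAS) for fixed $m$. Their analysis of Jackson's list also yields an absolute error $O(m\pmax)$, as we recall in Section~\ref{sec:list}. They single out release dates as the next difficulty. Most other results concern the makespan, that is, the case $q_j=0$:

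\begin{itemize}
\item Every list schedule has makespan at most $P+\ell$, by an argument of Racsm\'any reported in~\cite{BF}. Tong, Xu and Dong~\cite{TXD} recently proved that the exact ratio is $2-1/m$.

\item Fiala~\cite{Fiala} proved that the optimal makespan is $P$ when $P$ is at least a constant times $\pmax\, m\log m$. Cherniavskii \textit{et al.}~\cite{Cher} weakened this condition to $P\ge 23m\pmax$.

\item For fixed $m$, Sevastianov and Woeginger~\cite{SW} gave a PTAS, which Kononov and Sviridenko~\cite{KS} extended to release dates. Reversing time exchanges release dates and delivery times, so $O|r_j|C_{\max}$ is equivalent to our problem.

\item For arbitrary $m$ and integer lengths, it is \texttt{NP}-complete to decide whether the optimal makespan is at most $4$~\cite{Wil}. Such a schedule requires $\ell\le4$, so it is \texttt{NP}-hard to achieve an absolute error below $\ell/4$. A recent preprint~\cite{FourThirds} raises this to $\ell/3$.
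\end{itemize}

Thus the best absolute error for the makespan is of order $\ell$. With delivery times, we know of no earlier bound in terms of $\ell$ alone.

\vspace{1ex}

\textbf{Contribution.} We show that every instance of $O||\Lmax$ has a schedule with
\[
\Lmax\le \LB+c\ell,\qquad c=2^{20},
\]
and we find one by a Las Vegas algorithm: the guarantee always holds, and the expected running time is polynomial in the input size. By~\cite{Wil}, no such algorithm can do better than order $\ell$ unless \texttt{NP=ZPP}.

This follows from a statement that involves no objective function (Theorem~\ref{thm:main}). Let each machine plan its own sequence from time $0$, ignoring all other machines. Then some feasible schedule completes every operation at most $c\ell$ later than planned. Operations may be reordered, and may be performed much earlier than planned. This freedom is necessary. If release dates are added to the due dates, the optimum can exceed the one-machine bounds by $(m-3)\ell$, and for arbitrary $m$ it is \texttt{NP}-hard to achieve an error of any constant times $\ell$ (Theorem~\ref{thm:release}).

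The difficulty is that a saturated machine never recovers its idle time. Rounding the lengths, or padding the operations by any fixed percentage, causes a loss proportional to the horizon. We avoid idle time by reserving a window of possible starting times for each operation, in such a way that the windows of a machine cover the time axis. The windows are found by repeated use of the Lov\'asz local lemma. This method comes from Leighton, Maggs and Rao~\cite{LMR}. Treating different magnitudes separately within it appears in Feige and Scheideler~\cite{FS} and Harvey~\cite{Harvey}. We also use an adaptive form of Fiala's idea~\cite{Fiala} of letting disjoint sets of jobs take turns.

\vspace{1ex}

\textbf{Organization of the paper.} Section~\ref{sec:list} determines the order of the absolute error of list scheduling. Section~\ref{sec:algo} contains the algorithm and its analysis. Release dates are treated in Section~\ref{sec:release}, and Section~\ref{sec:concl} lists open questions.

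\section{Absolute Error of List Scheduling Algorithms}\label{sec:list}

At time $0$ and at each completion time, a list scheduling algorithm scans the remaining operations in order of priority, and starts each one whose machine and job are both free. The following bound is obtained by the argument of~\cite[Lemma 5]{KR}.

\begin{proposition}\label{prop:jackson}
If the priorities follow Jackson's order, then the list schedule satisfies $\Lmax\le\LB+\ell+(m-1)\pmax$.
\end{proposition}

\begin{proof}
Take a job $u$, and let $O_{iu}$ be its last operation. Before $O_{iu}$ starts, machine $\M_i$ can be idle, or start a job of lower priority than $u$, only while $u$ is processed elsewhere. Extend each of the at most $m-1$ other processing intervals of $u$ by $\pmax$ to the right. The extended intervals contain all the idle time and all the work of lower priority on $\M_i$ before $C_u$. Therefore $C_u\le\sum_{h:\,q_h\ge q_u}p_{ih}+\ell+(m-1)\pmax$.
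\end{proof}

No choice of priorities removes the dependence on $m$.

\begin{proposition}
For every $m\ge2$ there is an instance with $\ell=\pmax=1$ on which every list schedule has absolute error greater than $m-2$.
\end{proposition}

\begin{proof}
A job $u$ has delivery time $m$ and an operation of length $1/m$ on every machine. Each machine also has $m$ jobs of its own, each consisting of one unit operation and having delivery time $0$. Running $u$ alone during $[0,1]$ shows that $\Lopt\le m+1$.

In a list schedule, a machine performs unit operations without a break until it starts $u$ or reaches time $m$. So each operation of $u$ starts at an integer time or at a time at least $m$. These $m$ starting times are distinct, hence $C_u>m-1$ and $\Lmax>2m-1$.
\end{proof}

Another simple method cuts the Jackson schedules of the machines into batches, according to completion times in $(0,w],(w,2w],\dots$, and list schedules one batch after the other. Each batch takes at most $w+2\ell$ time units. With $w=\sqrt{P\ell}$ the error is $O(\sqrt{P\ell}+\ell)$, which does not involve $m$ but grows with the horizon. The algorithm of the next section removes both dependences.

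\section{An Algorithm with Absolute Error $O(\ell)$}\label{sec:algo}

A \textit{plan} is an ordering of the operations of each machine. The \textit{planned completion time} $\Ch_{ij}$ is the total length of $O_{ij}$ and of the operations that precede it on $\M_i$. Given any plan, we look for a feasible schedule with $C_{ij}\le\Ch_{ij}+c\ell$ for every operation.

\subsection{Description of the Algorithm}

We scale the lengths so that $\ell=1$. Then all operations have length at most $1$, and $P\le n$. The \textit{work} of a set of operations is its total length.

The schedule is built in reversed time. Give $O_{ij}$ the release date $r_{ij}=P-\Ch_{ij}$, which lies in $[0,P)$. For every machine $\M_i$ and every $t\in[0,P]$,
\begin{equation}\label{eq:future}
\sum_{j:\ r_{ij}\ge t}p_{ij}\le P-t,
\end{equation}
because these operations are planned to complete by time $P-t$. It suffices to find a schedule that respects the release dates and ends by time $P+c$. In reversed time an operation may wait as long as we wish. A machine may also be idle while little work is waiting for it. What we must ensure is that a machine with a large backlog is not idle at all.

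For an integer $k\ge1$, an operation is of \textit{class} $k$ if its length lies in $(2^{-k},2^{1-k}]$. A \textit{$k$-cell} is an interval $[a2^{-k},(a+1)2^{-k})$ with $a$ an integer. A \textit{$k$-slot} is a $k$-cell contained in $[0,1)$. The \textit{shadow} $I^+$ of a $k$-slot $I$ is the union of $I$ and the next two $k$-cells. These definitions give the following property:
\begin{quote}
$(\ast)$\quad An operation of class $k$ that starts at any instant of a $k$-slot $I$ runs past the end of $I$, and stays within $I^+$.
\end{quote}

Put $\rho=2^{14}$, and let $\mathcal{E}$ be a set of operations. A machine is \textit{loaded} if its work in $\mathcal{E}$ is at least $8\rho$. A \textit{reservation} for $\mathcal{E}$ selects some operations of $\mathcal{E}$ and gives each of them one slot of its own class, so that:
\begin{itemize}
\item[(R1)] on each loaded machine, the slots of the selected operations cover $[0,1)$;
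\item[(R2)] selected operations of the same job have slots with disjoint shadows.
\end{itemize}
Slots on the same machine may overlap. The core of the paper is the next proposition, which we prove in Section~\ref{sec:analysis}.

\begin{proposition}\label{prop:reservation}
If $\ell=1$, then every set $\mathcal{E}$ of operations has a reservation, and one can be found in expected polynomial time.
\end{proposition}

A reservation keeps the loaded machines busy for one unit of time, but some operations run on into the next unit. We therefore use disjoint sets of jobs in consecutive units. They are chosen by the theorem of Beck and Fiala~\cite{BeckFiala}: given vectors $v_j$ with $\|v_j\|_1\le1$, one can find in polynomial time signs such that $\|\sum_j\pm v_j\|_\infty\le2$.

For an integer $t$, let $\mathcal{W}_t$ be the set of operations with $r_{ij}\le t$ that have not started before $t$. Let $\mathcal{R}_t$ be the set of operations with $t<r_{ij}\le t+1$. Put $N=\lceil P\rceil$ and $\mathcal{S}_{-1}=\emptyset$.

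\vspace{1ex}

\texttt{ALGORITHM RESERVE}

\begin{enumerate}
\item For $t=0,1,\dots,N-1$:
\begin{enumerate}
\item Split the jobs outside $\mathcal{S}_{t-1}$ into two sets $\mathcal{S}_t$ and $\mathcal{S}'_t$. On each machine, the works of the two sets in $\mathcal{W}_t$ must differ by at most $2$, and so must their works in $\mathcal{R}_t$.
\item Compute a reservation for the operations of $\mathcal{W}_t$ whose jobs are in $\mathcal{S}_t$. Translate its slots by $t$.
\item Whenever a loaded machine is free at an instant of $[t,t+1)$, start one of its selected operations whose slot contains this instant. The other machines start nothing. Unused slots are cancelled at time $t+1$.
\end{enumerate}
\item From time $N+1$ on, list schedule all remaining operations.
\item Reflect the schedule by the map $t\mapsto P+c-t$, and return it.
\end{enumerate}

Step 1(a) is an application of the Beck--Fiala theorem in dimension $2m$. The vector of a job lists the lengths of its operations in $\mathcal{W}_t$ and in $\mathcal{R}_t$, machine by machine. These two sets are disjoint, so the entries sum to at most $1$.

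\subsection{Analysis of the Algorithm}\label{sec:analysis}

We first put the local lemma in a convenient form. Consider independent random variables, each uniform on a finite set. A \textit{pair} $(X,x)$ consists of a variable and one of its values, and it is \textit{true} when $X=x$. A \textit{test} is a set $A$ of pairs with an integer \textit{capacity} $s\ge1$. It is \textit{passed} if at most $s$ of its pairs are true. Its \textit{mean} $\mu$ is the expected number of true pairs in $A$, and its \textit{weight} is $(2\mu)^s/s!$.

The next lemma is a consequence of the theorem of Moser and Tardos~\cite{MT}. Breaking a counting constraint into events on few variables, as we do in the proof, follows Harris and Srinivasan~\cite{HS}.

\begin{lemma}\label{lem:tests}
Suppose that, for every pair, the tests containing it have total weight at most $1/4$. Then there are values of the variables that pass all tests. They can be found in expected time polynomial in the numbers of pairs and tests.
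\end{lemma}

\begin{proof}
The Moser--Tardos theorem concerns finitely many events $E$ determined by independent variables. It assumes numbers $z_E\in(0,1)$ with $\Pr(E)\le z_E\prod_{E'}(1-z_{E'})$, where $E'$ ranges over the other events that share a variable with $E$. It states that repeatedly resampling the variables of an event that occurs leads to values for which none occurs, after at most $\sum_E z_E/(1-z_E)$ resamplings in expectation.

For each test, of capacity $s$, and each set of $s+1$ of its pairs on distinct variables, take the event $E$ that these pairs are all true. Put $z_E=2^{s+1}\Pr(E)$. The events of this test that use a given pair $(X,x)$ have total probability at most $\Pr(X=x)\,\mu^s/s!$. Their values $z_E$ therefore sum to at most $2\Pr(X=x)$ times the weight of the test. Summing over the tests and over $x$, we see that the events involving $X$ have $\sum z_E\le1/2$, and hence $\prod(1-z_E)\ge1/2$. An event on $s+1$ variables thus satisfies
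\[
z_E\prod_{E'}(1-z_{E'})\ge z_E\,2^{-(s+1)}=\Pr(E).
\]
The expected number of resamplings is at most $2\sum_Ez_E$, which is at most the number of variables. The events need not be listed: to find one that occurs, we count the true pairs of each test.
\end{proof}

A test of capacity $1$ has weight $2\mu$. For the other tests we use the following estimate, where $a\ge1$ is an integer:
\begin{equation}\label{eq:weight}
\text{if }\mu\le\bar\mu\text{ and }s=\lfloor11\bar\mu\rfloor+a,\text{ then }\quad
\frac{(2\mu)^s}{s!}\le\Big(\frac{2\mathrm{e}\mu}{s}\Big)^s\le2^{-s}\le2^{-a}.
\end{equation}

We now construct a reservation for a set $\mathcal{E}$, assuming that some machine is loaded. Let $\nu_k=2^{\lceil k/2\rceil}$. We shall use the identities
\begin{equation}\label{eq:sums}
\sum_{k\ge1}\nu_k2^{-k}=3,\qquad\sum_{k\ge1}\frac1{\nu_k}=2,\qquad\sum_{k\ge1}\frac k{\nu_k}=7,
\end{equation}
and the inequalities $\nu_k\le2^k$ and $k^2\le5\nu_k$.

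On each loaded machine, group the operations of $\mathcal{E}$ of class $k$ into \textit{bundles} of exactly $\rho\nu_k$ operations, leaving out fewer than $\rho\nu_k$ of them. The operations of a bundle belong to distinct jobs. We define the \textit{width} of a bundle of class $k$ to be $\nu_k2^{-k}$, which is at most $1$. The work of a bundle is at most $2\rho$ times its width. By~(\ref{eq:sums}), the work left out is at most $6\rho$. The machine has work at least $8\rho$, so the widths of its bundles sum to at least $1$.

On each loaded machine, keep an inclusion-minimal set of bundles of total width at least $1$, and discard the others. By minimality, a machine keeps at most $2^k$ bundles of class $k$. Let $\kappa$ be the largest class of a kept bundle. Since $\rho\nu_\kappa\le n$, we have $2^\kappa\le n^2$. Consequently all the families of pairs and tests below have polynomial size.

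View $[0,1)$ as a circle. On a loaded machine $\M_i$, give each bundle a half-open \textit{arc} whose length is its width. The arcs are laid end to end in a fixed order, starting from a point $X_i$. They cover the circle, and the arc of a bundle of class $k$ meets at most $\nu_k+1\le2\nu_k$ of the $k$-slots. Each bundle will be in charge of covering its arc. We first choose the points $X_i$ so that no job is wanted too often at the same time.

Let $\ell_{jk}$ be the work of the operations of job $j$ in class $k$, and put
\[
y_{jk}=\frac1\rho\Big(22\,\ell_{jk}+\frac{4k+16}{\nu_k}\Big).
\]
Since $\sum_k\ell_{jk}\le1$, the identities~(\ref{eq:sums}) give
\begin{equation}\label{eq:y}
\sum_{k\ge1}y_{jk}\le\frac{22+28+32}{\rho}=\frac{82}{\rho}\qquad\text{for every job }j.
\end{equation}

\begin{lemma}\label{lem:arcs}
In expected polynomial time, one can choose the points $X_i$ so that the following holds. For every job $j$, every $k\le\kappa$ and every $k$-slot $I$, at most $\rho\nu_ky_{jk}$ bundles of class $k$ contain an operation of $j$ and have an arc that meets $I$.
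\end{lemma}

\begin{proof}
Let the $X_i$ be independent and uniform on the multiples of $2^{-\kappa}$ in $[0,1)$. For each $j$, $k$ and $I$ we define one test. It contains $(X_i,x)$ when $O_{ij}$ lies in a bundle of class $k$ whose arc meets $I$ for $X_i=x$.

The distribution of $X_i$ is invariant under rotation by $2^{-k}$, so a given arc is equally likely to meet each $k$-slot. For a bundle of class $k$, this probability is at most $2\nu_k2^{-k}$. Job $j$ has at most $2^k\ell_{jk}$ operations of class $k$. The mean of the test is therefore at most $2\nu_k\ell_{jk}$. We give it the capacity
\[
\lfloor22\nu_k\ell_{jk}\rfloor+4k+16\ \le\ \rho\nu_ky_{jk}.
\]
By~(\ref{eq:weight}), its weight is at most $2^{-4k-16}$.

A machine has at most $2^k$ bundles of class $k$, each with at most $\rho2^k$ operations, and there are $2^k$ slots of class $k$. So a pair lies in at most $\rho2^{3k}$ tests of class $k$. The tests containing it have total weight at most $\sum_k\rho\,2^{-k-16}\le1/4$, and Lemma~\ref{lem:tests} applies.
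\end{proof}

Fix these arcs. A \textit{request} of class $k$ is a couple $(b,I)$, where $b$ is a bundle of class $k$ and $I$ is a $k$-slot that meets its arc. To \textit{serve} the request is to give the slot $I$ to an operation of $b$. We serve the requests class by class, beginning with the longest operations, and we take care to leave enough choices for all later classes.

\vspace{1ex}

\begin{proof}[Proof of Proposition~\ref{prop:reservation}]
In stage $k=1,\dots,\kappa$ we serve all requests of class $k$ by distinct operations, while preserving (R2). Write $J(b)$ for the set of jobs that have an operation in bundle $b$. An operation of $b$ is \textit{blocked} for the request $(b,I)$ if its job has received, in an earlier stage, a slot whose shadow meets $I^+$. Stage $k$ will also ensure the following:
\begin{quote}
$(\mathrm{B}_k)$\quad For every request $(b,I)$ of class $h>k$, the slots given in stage $k$ block at most $88\sum_{j\in J(b)}y_{jk}+3h+3$ operations of $b$.
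\end{quote}

Suppose that the stages before $k$ have been carried out, and take a request of class $k$. Its bundle has $\rho\nu_k$ operations. By $(\mathrm{B}_1),\dots,(\mathrm{B}_{k-1})$ and~(\ref{eq:y}), the number of blocked ones is at most
\[
88\cdot82\,\nu_k+(k-1)(3k+3)\le(7216+15)\,\nu_k<\rho\nu_k/2 .
\]
For each request $\sigma$ of class $k$, let $Y_\sigma$ be an operation drawn independently and uniformly among the operations of its bundle that are not blocked for $\sigma$. Every pair $(Y_\sigma,o)$ is true with probability at most $2/(\rho\nu_k)$. By the \textit{job} of this pair we mean the job of $o$, and by its \textit{slot} and \textit{shadow} we mean the slot of $\sigma$ and the shadow of that slot. Lemma~\ref{lem:arcs} shows that, for every job $j$ and every $k$-slot $I$,
\begin{equation}\label{eq:density}
\text{the probabilities of the pairs with job $j$ and slot $I$ sum to at most }2y_{jk}.
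\end{equation}
We use three kinds of tests.

\begin{enumerate}
\item For each operation $o$, take all pairs $(Y_\sigma,o)$, with capacity $1$. There are at most $2\nu_k$ such pairs. So the mean is at most $4/\rho$ and the weight is at most $8/\rho$. Each pair lies in one test of this kind.

\item For each job $j$ and each $k$-cell contained in $[0,2)$, take the pairs with job $j$ whose shadow contains the cell, with capacity $1$. At most three slots have such a shadow. By~(\ref{eq:density}) and~(\ref{eq:y}), the mean is at most $6y_{jk}\le492/\rho$, so the weight is at most $984/\rho$. Each pair lies in three tests of this kind.

\item For each request $(b,I)$ of class $h>k$, take the pairs whose job is in $J(b)$ and whose shadow meets $I^+$. The interval $I^+$ consists of three $h$-cells, and a $k$-cell consists of at least two $h$-cells. Hence $I^+$ meets at most two $k$-cells, and so it meets the shadows of at most four $k$-slots. By~(\ref{eq:density}), the mean is at most $\bar\mu=8\sum_{j\in J(b)}y_{jk}$. We choose the capacity $\lfloor11\bar\mu\rfloor+3h+3$, so that the weight is at most $2^{-3h-3}$ by~(\ref{eq:weight}). A job has at most $2^h$ operations of class $h$, and a bundle of class $h$ has at most $2^h$ requests. Each pair thus lies in at most $4^h$ of these tests for each $h$.
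\end{enumerate}

The tests containing a given pair have total weight at most
\[
\frac{8+3\cdot984}{\rho}+\sum_{h\ge2}2^{-h-3}=\frac{2960}{16384}+\frac1{16}<\frac14 .
\]
Lemma~\ref{lem:tests} provides values that pass all tests, and we serve each request $\sigma$ by the operation $Y_\sigma$. The tests of the first kind show that no operation is used twice. Two shadows of class $k$ that meet have a common $k$-cell, so the tests of the second kind give (R2) within class $k$. No blocked operation is used, which gives (R2) between class $k$ and the earlier classes. Distinct operations of a bundle have distinct jobs, so each true pair blocks at most one of them. Hence the tests of the third kind give $(\mathrm{B}_k)$.

After stage $\kappa$, every request is served. The slots of the requests of a bundle cover its arc, and the arcs of a loaded machine cover $[0,1)$. This is (R1).
\end{proof}

We return to the algorithm. Until Step 3, all times refer to the reversed schedule. The \textit{backlog} of a machine at an integer time $t$ is its work in $\mathcal{W}_t$. Let $B=32\rho+8$.

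\begin{lemma}\label{lem:busy}
Step 1 builds a feasible partial schedule that respects the release dates and ends by time $N+1$. If a machine has backlog at least $B$ at a time $t\in\{0,\dots,N-1\}$, then it is busy throughout $[t,t+1)$.
\end{lemma}

\begin{proof}
Suppose that a loaded machine is free at an instant of $[t,t+1)$. By (R1), this instant lies in the slot of one of its selected operations. That operation had not started before $t$. Nor has it started since $t$, for it would have started in its slot and, by $(\ast)$, would still be running. So Step 1(c) is well defined, and loaded machines are busy throughout $[t,t+1)$.

Only released operations are started, and only on free machines. Two operations of a job that start in the same iteration do not overlap, by $(\ast)$ and (R2). An operation that starts in iteration $t$ ends before $t+2$. Its job is not in $\mathcal{S}_{t+1}$, and so starts nothing during $[t+1,t+2)$. This proves the first statement.

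Now let a machine have backlog $w\ge B$ at time $t$, and let $w'$ be the part of it that belongs to the jobs of $\mathcal{S}_{t-1}$. We claim that $w'\le(w-w')+4$. For $t=0$ this holds because $w'=0$. For $t\ge1$, we have $\mathcal{W}_t\subseteq\mathcal{W}_{t-1}\cup\mathcal{R}_{t-1}$. Within this union, the work of $\mathcal{S}_{t-1}$ on the machine exceeds that of $\mathcal{S}'_{t-1}$ by at most $4$. No job of $\mathcal{S}'_{t-1}$ was used in iteration $t-1$, so all the work of $\mathcal{S}'_{t-1}$ in the union is counted in $w-w'$. This proves the claim.

The jobs outside $\mathcal{S}_{t-1}$ therefore contribute at least $w/2-2$ to the backlog. By Step 1(a), the jobs of $\mathcal{S}_t$ contribute at least $w/4-2\ge8\rho$. Hence the machine is loaded in iteration $t$.
\end{proof}

\begin{lemma}\label{lem:end}
The schedule built in Steps 1 and 2 ends by time $P+B+5$.
\end{lemma}

\begin{proof}
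We show that each machine has backlog at most $B+2$ at time $N$. Its backlog is below $B$ at some time in $\{0,\dots,N\}$. Otherwise it would be busy throughout $[0,N)$ by Lemma~\ref{lem:busy}, and since its total work is at most $P\le N$, its backlog at time $N$ would be zero. Let $t$ be the last such time. If $t=N$, we are done.

If $t<N$, then $t<P$. The work still to be done at time $t$ consists of the backlog, of at most $1$ for an operation in progress, and of the operations released after $t$. By~(\ref{eq:future}), it is at most $B+1+P-t$. By Lemma~\ref{lem:busy}, the machine is busy throughout $[t+1,N)$. The work left at time $N$ is thus at most
\[
B+1+P-t-(N-t-1)\le B+2.
\]

At time $N+1$, all operations are released and none is in progress. In Step 2, the operation that ends last can wait only while its machine or its job is busy. So this step lasts at most $(B+2)+1$, and the schedule ends by time $N+B+4\le P+B+5$.
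\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $c=2^{20}$. For every open shop without release dates, on any number of machines, and for every plan, there is a feasible non-preemptive schedule in which every operation satisfies
\[
C_{ij}\le\Ch_{ij}+c\ell .
\]
Algorithm \texttt{RESERVE} finds such a schedule in expected polynomial time.
\end{theorem}

\begin{proof}
We have $B+5=2^{19}+13\le c$. By Lemmas~\ref{lem:busy} and~\ref{lem:end}, the reversed schedule is feasible and lies in $[0,P+c]$. The same is then true of its reflection. Operation $O_{ij}$ starts at time $r_{ij}$ or later in the reversed schedule. After reflection, it completes by time $P+c-r_{ij}=\Ch_{ij}+c$. Undoing the scaling gives the bound. There are $N\le n$ iterations, and each takes expected polynomial time by the Beck--Fiala theorem and Proposition~\ref{prop:reservation}.
\end{proof}

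\begin{corollary}\label{cor:main}
For $O||\Lmax$, a schedule with $\Lmax\le\LB+c\ell\le\Lopt+c\ell$ can be found in expected polynomial time. The same absolute error is achieved for $O|r_j|C_{\max}$.
\end{corollary}

\begin{proof}
Use Jackson's order as the plan on every machine. Then $\Ch_{ij}+q_j\le\LB$ for every operation, and Theorem~\ref{thm:main} gives the first statement. For the second, put $q_j=r_j$. The map $t\mapsto L-t$ exchanges the schedules with $\Lmax\le L$ and the schedules of makespan at most $L$ that respect the release dates.
\end{proof}

Theorem~\ref{thm:main} also applies to other criteria. A plan is a schedule of the \textit{concurrent} open shop, the relaxation in which the operations of a job may overlap. So forbidding these overlaps costs at most $c\ell$ to every job simultaneously. For instance, the optimal average tardiness in an open shop exceeds that of its concurrent relaxation by at most $c\ell$.

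\section{Adding Release Dates}\label{sec:release}

By Corollary~\ref{cor:main}, an error $O(\ell)$ can be achieved with release dates alone or with due dates alone. We show that this fails for problem $O|r_j|\Lmax$, which has both. In this section we write the lateness as $C_j-d_j$, which does not affect absolute errors. The idea is that a saturated machine with mostly unit operations becomes free only at one phase modulo $1$. A job that visits many machines with the same phase can then perform only one operation per unit of time.

Fix integers $K,s\ge2$, and put $\eta=1/K$ and $G=s+2$. A \textit{probe} is a set $S$ of $s$ machines, with an offset $a_i\in[0,1)$ for each $i\in S$. It is \textit{aligned} at $\theta\in\mathbb{R}^m$ if the numbers $\theta_i+a_i$ for $i\in S$ lie, modulo $1$, in a half-open arc of length $\eta/2$.

From a list of probes we build a timetable without idle time. The \textit{round} of a probe lasts $2G+2$ time units. During the round, a machine $i\in S$ performs operations of lengths
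\[
a_i,\quad\underbrace{1,\dots,1}_{G},\quad\eta,\quad\underbrace{1,\dots,1}_{G},\quad1-a_i,\quad1-\eta
\]
in this order, the first being omitted if $a_i=0$. Every other machine performs $2G+2$ unit operations. A \textit{sweep} consists of one round for each probe of the list. The timetable consists of $2Kms+1$ consecutive sweeps, starting at time $0$.

The timetable defines an instance as follows. In a round that starts at time $\tau$, the $s$ middle operations, of length $\eta$, form one job, with release date $\tau+G$ and due date $\tau+G+2$. Every other operation is a job by itself. Its release date and due date are its starting time and completion time in the timetable. Thus $\ell=\max(1,s/K)$, and each machine taken alone can respect all release dates and due dates.

\begin{lemma}\label{lem:probe}
If for every $\theta\in\mathbb{R}^m$ some probe of the list is aligned at $\theta$, then $\Lopt\ge s-3$.
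\end{lemma}

\begin{proof}
It suffices to consider a schedule with $\Lmax\le s$. Let $T$ be the length of the timetable. Each machine completes $T$ units of work by time $T+s$, so it is idle for at most $s$ time units in $[0,T]$. Hence there is a sweep during whose time interval the total idle time of all machines is less than $1/(2K)=\eta/2$. Let $\theta_i$ be the idle time of $\M_i$ before this interval. Take a round of this sweep whose probe is aligned at $\theta$. Let $\tau$ be its starting time in the timetable, and let $u$ be the job formed by its middle operations.

Job $u$ is processed within $[\tau+G,\tau+2G]$. Consider a machine $i\in S$ and its other operations of non-unit length. Those that precede $O_{iu}$ in the timetable are due by $\tau+1$, so they complete by $\tau+1+s<\tau+G$. Those that follow it are not released before $\tau+2G$. Each earlier round has integer total work. It follows that the work done on $\M_i$ before $O_{iu}$ is congruent to $a_i$ modulo $1$. So $O_{iu}$ starts at a time congruent to $a_i+\theta_i+\delta_i$, where $0\le\delta_i<\eta/2$.

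By alignment, the $s$ starting times of $u$ lie in integer translates of one half-open interval of length $\eta$. No two of them lie in the same translate, since the operations have length $\eta$ and cannot overlap. The first and the last are therefore at least $s-1-\eta$ apart. This gives $C_u\ge\tau+G+s-1=d_u+s-3$.
\end{proof}

We combine the lemma with the following consequence of the main theorem of Guruswami and Lee~\cite{GL}. For all fixed integers $Q,K,\chi\ge2$, it is \texttt{NP}-hard to distinguish two kinds of $QK$-uniform hypergraphs. Those of the first kind have a $K$-coloring in which every color appears at least $Q-1$ times in every hyperedge. In those of the second kind, every $\chi$-coloring leaves some hyperedge monochromatic.

\begin{theorem}\label{thm:release}
The following statements hold for $O|r_j|\Lmax$.
\begin{itemize}
\item[(a)] For every $m\ge2$, there is an instance in which each machine taken alone can respect all release dates and due dates, while $\Lopt\ge(m-3)\ell$.
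\item[(b)] If $m$ is part of the input and $\gamma>0$ is any constant, then no polynomial time algorithm has absolute error at most $\gamma\ell$, unless \texttt{P=NP}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $K=s=m$, so that $\ell=1$. Use all $(2m)^m$ probes whose offsets are multiples of $1/(2m)$. For any $\theta$, one of them puts every $\theta_i+a_i$ in $[0,1/(2m))$ modulo $1$, and Lemma~\ref{lem:probe} applies.

(b) Fix an integer $K\ge\gamma+3$, and let $Q=K$, $\chi=2K$ and $s=K^2$. Given an $s$-uniform hypergraph, take its vertices as machines and its hyperedges as probes, with all offsets equal to zero. The instance has polynomial size, and $\ell=K$.

Suppose that the hypergraph is of the second kind. Cut the circle $\mathbb{R}/\mathbb{Z}$ into $2K$ half-open arcs of length $\eta/2$. Given $\theta$, color vertex $i$ by the arc that contains $\theta_i$. A monochromatic hyperedge is a probe aligned at $\theta$. Hence $\Lopt\ge K^2-3$ by Lemma~\ref{lem:probe}.

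Suppose that it is of the first kind, with colors $g_i\in\{0,\dots,K-1\}$. A color appears at most $K^2-(K-1)^2=2K-1$ times in a hyperedge. In each round, give the machines of the probe numbers $v_i\in\{0,\dots,2K-2\}$ that are distinct within each color. Machine $\M_i$ starts at time $1+g_i/K$ and works without idle time. It follows the order of the timetable, except that each middle operation is moved behind the next $v_i$ unit operations. This is possible because $v_i\le G$.

In the round that starts at $\tau$ in the timetable, the middle operation of $\M_i$ now starts at $\tau+G+1+v_i+g_i/K$. The couples $(v_i,g_i)$ are distinct, so the middle operations do not overlap. They all end by time $\tau+G+2K$, and their job has lateness at most $2K-2$. Every other operation is delayed from its place in the timetable by an amount between $0$ and $2$. The schedule is thus feasible, and $\Lopt\le2K-2$.

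Since $2K-2+\gamma K<K^2-3$, an algorithm with error at most $\gamma\ell$ would distinguish the two kinds.
\end{proof}

The same reduction excludes Las Vegas algorithms with expected polynomial time, unless \texttt{NP=ZPP}.

\section{Conclusion}\label{sec:concl}

In an open shop without release dates, the conflicts between the operations of a job add only $O(\ell)$ to the maximum lateness, whatever the number of machines and the horizon. The best absolute error is therefore of the same order as for the makespan, although list scheduling no longer attains it. When release dates and due dates are both present, an error $O(\ell)$ is \texttt{NP}-hard to achieve.

We have not tried to optimize $c$. With its present value, Corollary~\ref{cor:main} improves on Proposition~\ref{prop:jackson} only when $m\pmax$ is much larger than $\ell$. A small constant and a deterministic algorithm remain to be found. We also leave open whether $O||\Lmax$ admits, for every $\varepsilon>0$, a polynomial time algorithm with absolute error $\varepsilon\ell+f(\varepsilon)\pmax$, where $f$ does not depend on $m$.

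\end{document}
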